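# A Short Proof of the Normal Laws for the Miller–Madow and Jackknife Entropy Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof that the plug-in, Miller–Madow, and jackknife estimators of entropy are asymptotically normal for every non-uniform distribution on a countable alphabet whose probabilities can be arranged so that $p_k=o(k^{-2})$. This contains both normal laws of Chen, Grabchak, Stewart, Zhang, and Zhang.

**Keywords:** entropy; countable alphabet; Miller–Madow estimator; jackknife estimator; asymptotic normality

**MSC:** 62G05; 62G20; 60F05

## 1. Introduction

Consider a probability distribution $\mathbf p=\{p_k;k\ge1\}$ on a countable alphabet $\{\ell_k;k\ge 1\}$, and write

$$H=-\sum_{k\ge1}p_k\ln p_k,\qquad \sigma^2=\sum_{k\ge1}p_k\ln^2p_k-H^2,$$

where terms with $p_k=0$ are taken to be zero. Finite alphabets are included by adding letters of probability zero. We call $\mathbf p$ uniform when all of its positive entries are equal.

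Paninski [1] obtained normal laws for entropy estimators on finite alphabets that may grow with the sample size, by writing the plug-in as a sample mean minus a relative entropy. Building on this, Zhang and Zhang [2] treated the plug-in on an infinite alphabet. Chen et al. [3] took the theorem of [2] as given and extended it to the Miller–Madow and jackknife estimators, by two separate arguments, each with its own additional condition. Recently, Yu and Miao [4] derived Berry–Esseen bounds for all three estimators under stronger assumptions. They apply Paninski's decomposition after merging the rare letters, and they handle the jackknife through lemmas of [3]. For a different estimator, based on harmonic numbers, Mesner [5] proved a normal law when $p_k=o(k^{-2})$ and conjectured the same for the plug-in.

Here we prove the two main theorems of [3], together with the theorem of [2] on which they rest, by one argument. We keep Paninski's decomposition and use a Jensen-type inequality, which Merhav [6] applied letter by letter to the bias of the plug-in. The main observation is that the same inequality, applied to the random deletion of one observation, bounds the jackknife correction for every sample. No truncation of the alphabet is needed, and the only probabilistic limit theorems we use are the classical ones.

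Let $X_1,\dots,X_n$, $n\ge2$, be an iid sample from $\mathbf p$. Denote by $Y_k$ the number of occurrences of $\ell_k$, by $\hat p_k=Y_k/n$ its relative frequency, and by $\hat m$ the number of distinct letters in the sample. The plug-in estimators of $H$ and $\sigma^2$ are

$$\hat H=-\sum_{k\ge1}\hat p_k\ln\hat p_k,\qquad \hat\sigma^2=\sum_{k\ge1}\hat p_k\ln^2\hat p_k-\hat H^2 .$$

Let $\hat H^{(i)}$ be the plug-in computed without $X_i$. The Miller–Madow estimator [7] is $\hat H_{MM}=\hat H+\hat B_{MM}$ and the jackknife estimator [8] is $\hat H_{JK}=\hat H+\hat B_{JK}$, where

$$\hat B_{MM}=\frac{\hat m-1}{2n},\qquad \hat B_{JK}=\frac{n-1}{n}\sum_{i=1}^n\bigl(\hat H-\hat H^{(i)}\bigr).$$

By a *relabeling* we mean a permutation of the letters, possibly with the insertion or deletion of letters of probability zero. It changes none of $H$, $\sigma$, $\hat m$, or the estimators. The symbols $\xrightarrow{L}$ and $\xrightarrow{p}$ stand for convergence in law and in probability as $n\to\infty$.

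Section 2 states the results and shows how those of [3] follow. Section 3 contains a few comments, and Section 4 contains the proofs.

## 2. Main Results

A single assumption serves for all three estimators.

**Condition A.** *After a relabeling, $k^2p_k\to0$ as $k\to\infty$.*

**Theorem 1.** *Suppose that $\mathbf p$ is not uniform and satisfies Condition A, and let $\hat H_*$ be any of $\hat H$, $\hat H_{MM}$, and $\hat H_{JK}$. Then $0<\sigma<\infty$, $\hat\sigma\xrightarrow{p}\sigma$,*

$$\frac{\sqrt n(\hat H_*-H)}{\sigma}\xrightarrow{L}N(0,1),\qquad\text{and}\qquad\frac{\sqrt n(\hat H_*-H)}{\hat\sigma}\xrightarrow{L}N(0,1).$$

The last ratio may be defined arbitrarily when $\hat\sigma=0$, an event whose probability tends to zero.

To compare Theorem 1 with earlier work, we state Conditions 1–3 of [3], keeping their numbers. The first is due to [2].

**Condition 1.** *We have $\sum_kp_k\ln^2p_k<\infty$, and there are integers $K(n)\to\infty$ with $K(n)=o(\sqrt n)$ and $\sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0$.*

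**Lemma 1.** *Condition 1 implies Condition A.*

The implication cannot be reversed.

**Example 1.** *If $p_k=C/(k^2\ln(k+1))$, then Condition A holds. Condition 1 fails, since $-\sum_{k\ge K}p_k\ln p_k$ is asymptotic to $2C/K$ as $K\to\infty$.*

### 2.1. Results for the Miller–Madow Estimator

**Condition 2.** *For large $k$, $p_k\le 1/(a(k)b(k)k^3)$. Here $a$ and $b$ are positive, $\sum_k1/(kb(k))<\infty$, and $a$ is eventually nondecreasing, tends to infinity, and satisfies $\limsup_k a(k)^{2\varepsilon}/a\bigl(\sqrt k/a(k)^\varepsilon\bigr)<\infty$ for some $\varepsilon>0$.*

Under this condition, for large $k$,

$$k^2p_k\le\frac1{a(k)}\cdot\frac1{kb(k)}\longrightarrow0,$$

so Condition A holds. Theorem 1 therefore contains Theorem 2 of [3]:

**Corollary 1.** *If $\mathbf p$ is not uniform and satisfies Condition 2, then the conclusions of Theorem 1 hold for $\hat H_{MM}$.*

### 2.2. Results for the Jackknife Estimator

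Clearly $0\le\hat B_{MM}\le\hat m/n$, and this is the only property of $\hat B_{MM}$ that we use. The jackknife correction has it too. Its nonnegativity was shown in [3] by a direct computation.

**Lemma 2.** *For every sample of size $n\ge2$,*

$$0\le\hat B_{JK}\le\frac{\hat m-1}{n-1}\le\frac{\hat m}{n}.$$

Theorem 3 of [3] assumes both Condition 1 and the following condition on the bias $B_n=\mathrm E\hat H-H$ at sample size $n$.

**Condition 3.** *As $n\to\infty$, $n^{3/2}(B_n-B_{n-1})\to0$.*

Lemma 1 and Theorem 1 give that theorem without Condition 3:

**Corollary 2.** *If $\mathbf p$ is not uniform and satisfies Condition 1, then the conclusions of Theorem 1 hold for $\hat H_{JK}$.*

## 3. Discussion

The proof of Theorem 1 compares each estimator with the average of the iid variables $-\ln\mathbf p(X_i)$, where $\mathbf p(\ell_k)=p_k$. It shows that, for all three estimators, the mean absolute difference is at most $3\sum_kp_k\ln(1+1/(np_k))$. Condition A makes this sum $o(n^{-1/2})$.

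We add two complements, neither of which is used for the results of Section 2. The relation between Conditions 1 and 3 was left open in [3]. The first complement, with Lemma 1 and Example 1, shows that Condition 1 is strictly the stronger of the two.

**Proposition 1.** *Condition A implies Condition 3.*

For $\hat H_*=\hat H$, Theorem 1 is the normal law conjectured in [5]. The second complement shows that its hypothesis is exact in this case. It agrees with the asymptotics of the bias found in [9] for regularly varying tails.

**Proposition 2.** *If $0<\sigma<\infty$ and $\sqrt n(\hat H-H)/\sigma\xrightarrow{L}N(0,1)$, then Condition A holds.*

We make no claim of necessity for the two corrected estimators.

## 4. Proofs

**Proof of Lemma 1.** Let $N(n)$ be the number of letters with $p_k\ge1/n$. For large $n$, every $k\ge K(n)$ has $p_k\le e^{-1}$, and so

$$N(n)\le K(n)+n\sum_{k\ge K(n)}p_k\le K(n)-n\sum_{k\ge K(n)}p_k\ln p_k=o(\sqrt n).$$

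Condition A is trivial if only finitely many $p_k$ are positive. Otherwise, relabel so that $p_1\ge p_2\ge\dots>0$. Then $k\le N(\lceil1/p_k\rceil)=o(p_k^{-1/2})$, that is, $k^2p_k\to0$. □

Both Lemma 2 and Theorem 1 rest on the following known inequality; see Equation (10) of [6].

**Lemma 3.** *If a random variable $Q$ with values in $[0,1]$ has mean $q>0$ and variance $v$, then*

$$0\le\mathrm E[Q\ln Q]-q\ln q\le q\ln\Bigl(1+\frac v{q^2}\Bigr)\le\frac vq .$$

**Proof.** Put $W=Q/q$, so that $\mathrm EW=1$ and $\mathrm E[Q\ln Q]-q\ln q=q\,\mathrm E[W\ln W]$. This is nonnegative because $x\ln x$ is convex. Jensen's inequality for the logarithm, under the probability measure with density $W$, gives $\mathrm E[W\ln W]\le\ln\mathrm E[W^2]=\ln(1+v/q^2)$. Finally, $\ln(1+x)\le x$. □

**Proof of Lemma 2.** Fix the sample and delete the observation $X_I$, where $I$ is uniform on $\{1,\dots,n\}$. The relative frequency of $\ell_k$ becomes

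$$Q_k=\frac{Y_k-1[X_I=\ell_k]}{n-1}.$$

The indicator is Bernoulli with parameter $\hat p_k$, so $Q_k$ has mean $\hat p_k$ and variance $\hat p_k(1-\hat p_k)/(n-1)^2$. Writing $\mathrm E_I$ for the average over $I$, we have

$$\hat B_{JK}=(n-1)\bigl(\hat H-\mathrm E_I\hat H^{(I)}\bigr)=(n-1)\sum_{k:\,Y_k>0}\bigl(\mathrm E_I[Q_k\ln Q_k]-\hat p_k\ln\hat p_k\bigr).$$

By Lemma 3, the $k$th summand lies between $0$ and $(1-\hat p_k)/(n-1)^2$. Summing gives $0\le\hat B_{JK}\le(\hat m-1)/(n-1)$. The last bound is at most $\hat m/n$ because $\hat m\le n$. □

**Proof of Theorem 1.** Relabel so that $k^2p_k\to0$.

*Step 1: the variance.* This step is in the spirit of the consistency arguments of [10]. Let $g(x)$ be $-x\ln x$ or $x\ln^2x$. There is a constant $C$ with $0\le g(x)\le Cx^{2/3}$ on $[0,1]$, and $\sum_kp_k^{2/3}<\infty$. Hence $H$ and $\sigma^2=\operatorname{Var}(\ln\mathbf p(X_1))$ are finite, and $\sigma>0$ since $\mathbf p$ is not uniform.

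For each $k$, the quantity $\mathrm E|g(\hat p_k)-g(p_k)|$ tends to zero, by the law of large numbers and bounded convergence. It is also at most $2Cp_k^{2/3}$, since $\mathrm E[\hat p_k^{2/3}]\le p_k^{2/3}$ by concavity. Dominated convergence now gives $\sum_kg(\hat p_k)\to\sum_kg(p_k)$ in $L^1$ for both choices of $g$. Thus $\hat\sigma\xrightarrow{p}\sigma$.

*Step 2: comparison with a sample mean.* Let $\bar Z=-\frac1n\sum_{i=1}^n\ln\mathbf p(X_i)$, so that $\mathrm E\bar Z=H$. Since $\ln x\ge1-1/x$,

$$\bar Z-\hat H=\sum_{k:\,Y_k>0}\hat p_k\ln\frac{\hat p_k}{p_k}\ge\sum_{k:\,Y_k>0}(\hat p_k-p_k)\ge0. \tag{1}$$

Set $\phi(x)=x\ln(1+1/x)$, with $\phi(0)=0$, and $S_n=\sum_k\phi(np_k)$. The function $\phi$ is continuous and increasing, and $\frac12\min(1,x)\le\phi(x)\le1$. As $\hat p_k$ has mean $p_k$ and variance at most $p_k/n$, (1) and Lemma 3 yield

$$\mathrm E|\bar Z-\hat H|=H-\mathrm E\hat H=\sum_k\bigl(\mathrm E[\hat p_k\ln\hat p_k]-p_k\ln p_k\bigr)\le\frac{S_n}n .$$

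Moreover,

$$\mathrm E\hat m=\sum_kP(Y_k>0)\le\sum_k\min(1,np_k)\le2S_n. \tag{2}$$

Each of the three estimators satisfies $0\le\hat H_*-\hat H\le\hat m/n$, the jackknife by Lemma 2. Therefore

$$\mathrm E|\hat H_*-\bar Z|\le\frac{3S_n}n. \tag{3}$$

*Step 3: the size of $S_n$.* Writing the sum as an integral, we have

$$\frac{S_n}{\sqrt n}=\int_0^\infty\phi\bigl(np_{\lceil u\sqrt n\rceil}\bigr)\,du .$$

For $u>0$ and $k=\lceil u\sqrt n\rceil$, we have $np_k\le k^2p_k/u^2$. Hence the integrand tends to zero for each $u$, and it is bounded by $\phi(M/u^2)$, where $M=\sup_kk^2p_k$. This bound is integrable, being at most $1$ everywhere and $\mathcal O(u^{-2}\ln u)$ as $u\to\infty$. By dominated convergence,

$$S_n=o(\sqrt n). \tag{4}$$

From (3) and (4), $\sqrt n(\hat H_*-\bar Z)\xrightarrow{p}0$. The classical central limit theorem gives $\sqrt n(\bar Z-H)\xrightarrow{L}N(0,\sigma^2)$, and both normal laws follow from Slutsky's theorem and Step 1. □

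This completes the proofs of the results in Section 2. It remains to prove the two complements.

**Proof of Proposition 1.** The finiteness of $H$ and the estimates (2) and (4) did not use non-uniformity. Each $\hat H^{(i)}$ is a plug-in based on $n-1$ observations, so $\mathrm E\hat B_{JK}=(n-1)(B_n-B_{n-1})$, as noted in [3]. By Lemma 2, (2), and (4),

$$0\le B_n-B_{n-1}\le\frac{2S_n}{n(n-1)}=o(n^{-3/2}).\qquad\square$$

**Proof of Proposition 2.** The variables $U_n=\sqrt n(\bar Z-H)$ and $V_n=\sqrt n(\hat H-H)$ have the same limit law, and $U_n\ge V_n$ by (1). Thus $\arctan U_n-\arctan V_n$ is nonnegative and its mean tends to zero. Since both sequences are tight, $\sqrt n(\bar Z-\hat H)=U_n-V_n\xrightarrow{p}0$.

Using $\ln x\ge2(1-x^{-1/2})$ in (1), we get

$$\bar Z-\hat H\ge\sum_k\bigl(\sqrt{\hat p_k}-\sqrt{p_k}\bigr)^2\ge\sum_{k:\,p_k\le1/(4n)}p_k=:T(n).$$

The second inequality holds because $p_k\le1/(4n)$ forces $\hat p_k=0$ or $\hat p_k\ge4p_k$. As $T(n)$ is not random, $T(n)=o(n^{-1/2})$.

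Consequently, the number of letters with $4^{-j-2}<p_k\le4^{-j-1}$ is at most $4^{j+2}T(4^j)=o(2^j)$. At most three letters have $p_k>1/4$, so summing over $0\le j\le\log_4n$ gives $N(n)=o(\sqrt n)$. Condition A follows as in the proof of Lemma 1. □
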